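# INVERSE COEFFICIENT PROBLEMS FOR VARIATIONAL INEQUALITIES: THE CLOSURE OF THE ATTAINABLE STATES UNDER A LOWER BOUND ON THE COEFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the data that can be fitted with arbitrary accuracy when a scalar parameter, bounded from below but not from above, is identified in an obstacle problem with zero obstacle. The result holds under a growth condition which covers the identification of a diffusion coefficient and of the gap in the Reynolds inequality of lubrication. The $L^2$-closure of the set of states is characterized by integral inequalities for one explicit concave function of the gradient, in which the parameter does not occur. On a simply connected planar domain there is one inequality for each connected component of the region between two levels of the state. In dimension three or higher only the sums over the components remain. As applications we identify the limit of the least squares problem for vanishing regularization, and we derive an exact one-dimensional minimax formula for the optimal load per unit width of a rectangular slider bearing in the limit of large width.

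**Mathematics Subject Classification.** 35R30, 49J45, 35J86, 76D08.

**Keywords and phrases.** Attainable set, inverse problem, lubrication, relaxation, variational inequality.

## 1. INTRODUCTION

We study the solvability of an identification problem for a variational inequality. Given $\underline u>0$ and a parameter $u\in U:=\{u\in L^\infty(\Omega)\mid u\ge \underline u\}$, let $y=y(u)\in K:=\{v\in H^1_0(\Omega)\mid v\ge0\}$ be the solution of

$$\int_\Omega e(u)\nabla y\cdot\nabla(v-y)\,dx\ \ge\ \langle g-b\cdot\nabla u,\,v-y\rangle\quad\text{for all }v\in K.\tag{1.1}$$

Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain, which is simply connected if $d=2$. Further, $g\in L^\infty(\Omega)$, $b\in\mathbb R^d$, and $e\in C^2([\underline u,\infty))$ satisfies

$$e_0:=\inf e>0,\qquad \frac{1+|b|^2h^2}{e(h)}\to0\quad\text{as }h\to\infty.\tag{A}$$

These assumptions hold throughout.

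For $b=0$ and $e(h)=h$, the parameter is a diffusion coefficient. For $d=2$, $e(h)=h^3$, $b=(0,1)$ and $g=0$, (1.1) is the Reynolds inequality, in which $u$ is the gap of a bearing and $y$ the pressure of the lubricant. The recovery of the gap from the pressure was studied by Bayada and El Alaoui Talibi [4] and by Hintermüller [13]. For data $y_d\in L^2(\Omega)$ and $d\le3$, the latter derives and solves numerically a first order system for

$$\text{minimize}\quad\tfrac12|y(u)-y_d|_{L^2}^2+\tfrac\alpha2|u|_{H^2}^2\quad\text{over }u\in U\cap H^2(\Omega).\tag{P}$$

This leaves open which data can be fitted at all, and what (P) approximates when $\alpha$ is small. Both are questions about the set

$$\mathcal R:=\text{closure of }\{y(u)\mid u\in U\}\text{ in }L^2(\Omega).$$

We characterize $\mathcal R$ completely. Let $\Phi$ be the least concave majorant of

$$\varphi(\xi)=\sup_{h\ge\underline u}\big(h\,b\cdot\xi-e(h)|\xi|^2\big).$$

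For the Reynolds inequality the answer takes the following form. All elements of $\mathcal R$ are continuous, and a continuous $y\in K$ with connected zero set in $\bar\Omega$ belongs to $\mathcal R$ if and only if

$$\int_G\Phi(\nabla y)\,dx\ge0$$

for every connected component $G$ of every set $\{s<y<t\}$, $0<s<t$. Theorem 2.1 also allows sources and enclosed cavities. For $d\ge3$ the components can no longer be told apart, and only the sums of the inequalities remain (Theorem 2.2). Neither theorem assumes smoothness of $y$, strict complementarity, or a condition on the singular set $\{\nabla y=0\}$. The absence of an upper bound on $u$, as in (P), is essential.

Minimizing sequences of coefficients are known to oscillate [18]. Between two fixed bounds their limits are described by homogenization [24], and weak closures of sets of states of linear equations were studied by Raitums [20]. These descriptions involve auxiliary fields, such as effective tensors or fluxes. For obstacle problems with two-sided bounds see [12, 22], and for optimal coefficients in equations see [7]. Uniqueness questions for contact problems are discussed in [14].

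Without an upper bound, Briane and Casado-Díaz [6] proved uniform convergence of solutions of linear equations in the plane. In dimension three, Camar-Eddine and Seppecher [8] determined the closure of the diffusion energies, which contains nonlocal forms generated by thin fibres. The same two mechanisms cause the dependence on $d$ here. We are not aware of an earlier characterization of $\mathcal R$ by inequalities on level sets.

We also use the idea of Kohn and Vogelius [15] of relaxing the error in the constitutive law by quasiconvexification. The main new step is an estimate of the distance to $\mathcal R$ by a dual quantity which involves only reparametrizations of level sets (Theorem 4.3).

Section 2 contains the main results, and Section 3 proves that their conditions are necessary. The distance estimate is derived in Section 4 and yields sufficiency in Section 5. Applications follow in Section 6.

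As to notation, functions in $H^1_0(\Omega)$ are extended by zero, and we work with Borel representatives. Distances refer to $L^2(\Omega)$, the constant $c_\Omega$ satisfies $|v|_{L^2}\le c_\Omega|\nabla v|_{L^2}$ on $H_0^1(\Omega)$, and $C$ is a generic constant. We often use that $\nabla w=0$ a.e. on $w^{-1}(N)$ if $w\in H^1(\Omega)$ and $N\subset\mathbb R$ is a null set.

## 2. THE ATTAINABLE SET

Define the flux and the multiplier by

$$q(u)=ub-e(u)\nabla y(u),\qquad\lambda(u)=\operatorname{div}q(u)-g.$$

Then (1.1) means that $\lambda(u)\ge0$ and $\langle\lambda(u),y(u)\rangle=0$. In particular,

$$\langle\lambda(u),v\rangle=0\quad\text{if }v\in H^1_0(\Omega)\text{ and }|v|\le Cy(u).\tag{2.1}$$

By (A) and Young's inequality,

$$\underline u\,b\cdot\xi-e(\underline u)|\xi|^2\le\varphi(\xi)\le\Phi(\xi)\le C-\tfrac{e_0}2|\xi|^2 .$$

Hence $\Phi$ is continuous, $\Phi(0)\ge0$, and $|\Phi(\xi)-\Phi(0)|\le C(|\xi|+|\xi|^2)$. Conjugation gives

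$$\Phi(\xi)=\inf_{\sigma\in\mathbb R^d}\big(\sigma\cdot\xi+\varphi^*(\sigma)\big),\qquad\varphi^*(\sigma)=\sup_{h\ge\underline u}\frac{|hb-\sigma|^2}{4e(h)}.\tag{2.2}$$

For $j\in L^\infty(\Omega)^d$ we write $L_j(\xi)=\Phi(\xi)-j\cdot\xi$, suppressing the dependence on $x$. We fix $j_0\in L^\infty(\Omega)^d$ with $\operatorname{div}j_0=g$, and take $j_0=0$ if $g=0$. A field $j\in L^\infty(\Omega)^d$ is called *compatible* with $w\in K$ if

$$\lambda:=\operatorname{div}j-g\in L^2(\Omega),\qquad\lambda\ge0,\qquad\lambda w=0\ \text{ a.e.}$$

A *slab* of $y$ is a set $\{s<y<t\}$ with $0<s<t$. For continuous $y$, a *band* is a connected component of a slab.

**Theorem 2.1.** *Let $d=2$, let $\Omega$ be simply connected, and let (A) hold. Then $\mathcal R$ is a compact subset of $C(\bar\Omega)$. A function $y$ belongs to $\mathcal R$ if and only if $y\in K\cap C(\bar\Omega)$ and, for every $\tau>0$, there is a field $j$ compatible with $(y-\tau)^+$ such that*

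$$\int_G\big(\Phi(\nabla y)-j\cdot\nabla y\big)\,dx\ge0\quad\text{for all bands }G\subset\{y>\tau\}.\tag{2.3}$$

*If $\{x\in\bar\Omega\mid y(x)=0\}$ is connected, one may take $j=j_0$.*

The proof shows that the freedom in $j$ amounts, for each $\tau$, to finitely many nonnegative numbers. They are the masses of the multiplier in the enclosed cavities.

**Theorem 2.2.** *Let $d\ge3$ and let (A) hold. Then $y\in\mathcal R$ if and only if $y\in K$ and*

$$\int_{\{s<y<t\}}\Phi(\nabla y)\,dx+\int_s^t\!\int_{\{y>r\}}g\,dx\,dr\ge0\quad\text{for all }0<s<t.\tag{2.4}$$

The left hand side of (2.4) equals $\int_{\{s<y<t\}}L_{j_0}(\nabla y)\,dx$. Both proofs use the following error estimate.

**Lemma 2.3.** *Let $u\in U$, $w\in K$ and $q\in L^2(\Omega)^d$, and suppose that $\lambda=\operatorname{div}q-g\ge0$ in $H^{-1}(\Omega)$. Then*

$$e_0|\nabla(y(u)-w)|_{L^2}^2\le2\langle\lambda,w\rangle+\int_\Omega\frac{|ub-e(u)\nabla w-q|^2}{e(u)}\,dx.$$

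*Proof.* Put $z=y(u)-w$ and $r=ub-e(u)\nabla w-q$, so that $e(u)\nabla z=q-q(u)+r$. We have

$$\int_\Omega(q-q(u))\cdot\nabla z\,dx=\langle\lambda(u)-\lambda,\,y(u)-w\rangle\le\langle\lambda,w\rangle.$$

Thus $\int e(u)|\nabla z|^2\le\langle\lambda,w\rangle+\int r\cdot\nabla z$, and Young's inequality gives the claim. $\square$

Apply the lemma to $u_n$ with $w=y(u)$ and $q=q(u)$. It shows that $y(u_n)\to y(u)$ if $u_n\to u$ boundedly a.e. Hence the states of parameters in $U\cap C^\infty(\bar\Omega)$ are dense in $\mathcal R$. For such parameters the Lewy–Stampacchia inequality gives $\lambda(u)\in L^\infty(\Omega)$; see the proof of [13, Theorem 3.5]. Consequently $y(u)\in C(\bar\Omega)$ and $\lambda(u)y(u)=0$ a.e.

## 3. NECESSARY CONDITIONS

By the definition of $\varphi$, every state $y=y(u)$ satisfies

$$(q(u)-j)\cdot\nabla y\le L_j(\nabla y)\le C-\tfrac{e_0}4|\nabla y|^2,\tag{3.1}$$

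where $C$ depends on $|j|_{L^\infty}$ but not on $u$. For $j=j_0$ the left hand side has integral zero. Therefore $\mathcal R$ is contained in $K$ and bounded in $H^1_0(\Omega)$.

**Lemma 3.1.** *For $d=2$ the states of smooth parameters are equicontinuous on $\mathbb R^2$.*

*Proof.* Let $y=y(u)$ and let $B$ be a disc of radius $r$. For $t\ge\max_{\partial B}y$ put $v=(y-t)^+1_B$ and $A_t=\{v>0\}$. By (2.1), $\int_{A_t}(q(u)-j_0)\cdot\nabla y=0$, and (3.1) gives $\int_{A_t}|\nabla y|^2\le C|A_t|$. The Sobolev inequality yields

$$I(t):=\int v\,dx\le C|A_t|^{1/2}|\nabla v|_{L^1}\le C|A_t|^{3/2}=C|I'(t)|^{3/2}.$$

Thus $I^{1/3}\le Cr$, and $I^{1/3}$ decreases at a fixed positive rate until it vanishes. It follows that $\max_{\bar B}y\le\max_{\partial B}y+Cr$.

If $\min_{\partial B}y>0$, then $\bar B\subset\Omega$, because $\Omega$ is simply connected. For $t\le\min_{\partial B}y$ put $v=(t-y)^+1_B$. Then $\int_{\{v>0\}}(q(u)-j_0)\cdot\nabla y=\langle\lambda(u),v\rangle\ge0$, and the same argument applies. In all cases we obtain

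$$\operatorname{osc}_By\le\operatorname{osc}_{\partial B}y+Cr.$$

For concentric discs $B_r$ we have $\int_\delta^{\sqrt\delta}(\operatorname{osc}_{\partial B_r}y)^2\,dr/r\le2\pi|\nabla y|^2_{L^2}$. Hence $\operatorname{osc}_{B_\delta}y\le C|\log\delta|^{-1/2}$ for $\delta\le1/2$. $\square$

In particular, $\mathcal R$ is compact in $C(\bar\Omega)$ if $d=2$.

*Proof of necessity in Theorems 2.1 and 2.2.* Let $y_n=y(u_n)\to y$ in $L^2(\Omega)$, with smooth $u_n$, fluxes $q_n$ and multipliers $\lambda_n$. Then $y_n\rightharpoonup y$ in $H_0^1(\Omega)$. Let $0\le\psi\in C_c(s,t)$.

Suppose first that $d\ge3$. Using (2.1) with $v=\int_0^{y_n}\psi$, and then (3.1), we find $\int\psi(y_n)L_{j_0}(\nabla y_n)\ge0$. The integrand is bounded from above and concave in the gradient, so the integral is upper semicontinuous along the sequence [9, Chapter 3]. We pass to the limit and let $\psi\uparrow1_{(s,t)}$ to obtain (2.4).

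Now let $d=2$, so that $y_n\to y$ uniformly. Finitely many components $H_0,\dots,H_m$ of $\{y<\tau\}\subset\mathbb R^2$ meet the compact set $\{y=0\}\cap\bar\Omega$. Let $H_0$ be the one containing $\mathbb R^2\setminus\Omega$. For large $n$, the multiplier $\lambda_n$ vanishes outside their union.

For $i\ge1$ put $\ell_n^i=\int_{H_i}\lambda_n$. Testing with $(\tau/2-y_n)^+1_{H_i}$ gives, for large $n$,

$$\tfrac\tau2\,\ell_n^i=\int_{H_i\cap\{y_n<\tau/2\}}(q_n-j_0)\cdot\nabla y_n\,dx\le C.$$

So we may assume that $\ell_n^i\to\ell^i\ge0$. Choose bounded fields $j^i$ whose divergences are probability densities in $C_c^\infty(H_i)$, and set

$$j_n=j_0+\sum_{i=1}^m\ell^i_nj^i,\qquad j=j_0+\sum_{i=1}^m\ell^ij^i.$$

Then $j$ is compatible with $(y-\tau)^+$. If the zero set is connected, then $m=0$ and $j=j_0$.

Let $G$ be a component of $\{s<y<t\}$ with $s\ge\tau$. For large $n$ the field $1_G\psi(y_n)\nabla y_n$ has compact support in $G$ and is locally a gradient. It therefore equals $\nabla v_n$ on $\mathbb R^2$, where $v_n$ is constant on each $H_i$ and may be taken to vanish on $H_0$. By the choice of $j_n$ and by (3.1),

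$$0=\int_\Omega(q_n-j_n)\cdot\nabla v_n\,dx\le\int_G\psi(y_n)L_{j_n}(\nabla y_n)\,dx.$$

Since $j_n\to j$ uniformly, the same two limits as before give (2.3). $\square$

## 4. RELAXATION AND DUALITY

Minimizing the integrand of Lemma 2.3 with respect to the parameter leads to

$$D(\xi,q)=\inf_{h\ge\underline u}\frac{|hb-e(h)\xi-q|^2}{e(h)}.$$

This function is nonnegative, upper semicontinuous and of at most quadratic growth. By (A),

$$D(0,q)=0\quad\text{for all }q.\tag{4.1}$$

Near a point with $\xi\ne0$ the infimum can be restricted to a compact interval. Hence $D$ is continuous. With $Y=(0,1)^d$ define

$$\bar D(\xi,q)=\inf\int_YD(\xi+\nabla\zeta,\ q+\operatorname{div}A)\,dx,$$

where $\zeta\in C^1_c(Y)$ and $A$ is a skew-symmetric matrix field of class $C_c^1(Y)$. Note that $\operatorname{div}\operatorname{div}A=0$.

This is the formula for the quasiconvex envelope of $(\nabla\zeta,\nabla A)\mapsto D(\nabla\zeta,\operatorname{div}A)$. That envelope is continuous and rank-one convex [9, Chapters 5 and 6]. A rank-one direction changes $(\xi,q)$ by $(an,An)$, where $a\in\mathbb R$, $n\in\mathbb R^d$ and $A$ is skew-symmetric. Since $d\ge2$, it follows that

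$$\bar D\text{ is convex in every direction }(\xi',q')\text{ with }\xi'\cdot q'=0.\tag{4.2}$$

**Lemma 4.1.** *For all $\xi,q\in\mathbb R^d$ we have $\bar D(\xi,q)\le4\,(q\cdot\xi-\Phi(\xi))^+$.*

*Proof.* By (4.1) we may assume $\xi\ne0$. Let $Z$ be the closed set $\{\bar D=0\}$.

Let $(\xi,q)\in Z$ and $z\cdot\xi=0$. Combining $(\xi,q)$ with $(0,q+z/\theta)\in Z$ by means of (4.2), we find $((1-\theta)\xi,q+z)\in Z$ for $0<\theta<1$. Hence $(\xi,q+z)\in Z$. Thus there is a relatively closed set $\mathcal E\subset(\mathbb R^d\setminus\{0\})\times\mathbb R$ such that, for $\xi\ne0$,

$$(\xi,q)\in Z\iff(\xi,q\cdot\xi)\in\mathcal E.$$

We have $(\xi,hb-e(h)\xi)\in Z$ for all $h\ge\underline u$, and $hb\cdot\xi-e(h)|\xi|^2\to-\infty$ as $h\to\infty$. So $\mathcal E$ contains every $(\xi,a)$ with $\xi\neq0$ and $a<\varphi(\xi)$.

Next let $(\xi^1,a_1),(\xi^2,a_2)\in\mathcal E$, with $\xi^1$ and $\xi^2$ linearly independent. There is a single $q$ with $q\cdot\xi^i=a_i$ for $i=1,2$. By (4.2), the segment from $(\xi^1,q)$ to $(\xi^2,q)$ lies in $Z$. Therefore the segment from $(\xi^1,a_1)$ to $(\xi^2,a_2)$ lies in $\mathcal E$.

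Every $(\xi,a)$ with $a<\Phi(\xi)$ is a finite convex combination of points $(\xi^i,a_i)$ of the open set $\{a<\varphi(\xi)\}$. After an arbitrarily small perturbation, $\xi^1\ne0$ and each further $\xi^i$ is linearly independent of the weighted mean of its predecessors. Induction and closedness now show that $(\xi,q)\in Z$ whenever $q\cdot\xi\le\Phi(\xi)$.

Finally, let $q_0\cdot\xi=\Phi(\xi)$. The function $a\mapsto\bar D(\xi,q_0+a\xi)$ is convex and vanishes at $0$. For large $a$ choose $h$ with $e(h)=a$. By (A),

$$\bar D(\xi,q_0+a\xi)\le a^{-1}|hb-q_0-2a\xi|^2=4a|\xi|^2+o(a).$$

Convexity gives $\bar D(\xi,q_0+a\xi)\le4a|\xi|^2$ for all $a\ge0$, which is the assertion. $\square$

**Lemma 4.2.** *Let $j$ be compatible with $w\in K$, and let $q\in L^2(\Omega)^d$ satisfy $\operatorname{div}q=\operatorname{div}j$. Then*

$$\operatorname{dist}(w,\mathcal R)^2\le\frac{c_\Omega^2}{e_0}\int_\Omega\bar D(\nabla w,q)\,dx.$$

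*Proof.* Take a countable dense family $(\zeta_k,A_k)$ of test fields in the definition of $\bar D$. Denote the corresponding integrals by $D_k(\xi,q)$, so that $\bar D=\inf_kD_k$. Put $X=(\nabla w,q)$ and let $\varepsilon>0$. By monotone convergence and approximation of measurable sets, there are finitely many disjoint dyadic cubes $Y_i\subset\Omega$ and indices $k(i)$ with

$$\sum_i\int_{Y_i}D_{k(i)}(X)\,dx+\int_{\Omega\setminus\bigcup Y_i}D(X)\,dx\le\int_\Omega\bar D(X)\,dx+\varepsilon.\tag{4.3}$$

Extend the test fields periodically. Set $(\zeta^n,A^n)(x)=2^{-n}(\zeta_{k(i)},A_{k(i)})(2^nx)$ on $Y_i$, and zero elsewhere. Put $q_n=q+\operatorname{div}A^n$. By periodic averaging, $\int D(\nabla w+\nabla\zeta^n,q_n)$ converges to the left hand side of (4.3).

For large $n$, the function $w_n=(w+\zeta^n)^+$ lies in $K$, and $\operatorname{div}q_n=\operatorname{div}j$. By (4.1), $D(\nabla w_n,q_n)\le D(\nabla w+\nabla\zeta^n,q_n)$. We apply Lemma 2.3 to $(w_n,q_n)$ and take the infimum over all $u\in U$ with finitely many values. This gives

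$$\frac{e_0}{c_\Omega^2}\operatorname{dist}(w_n,\mathcal R)^2\le2\int_\Omega\lambda w_n\,dx+\int_\Omega D(\nabla w_n,q_n)\,dx.$$

Since $w_n\to w$ in $L^2(\Omega)$ and $\lambda w=0$, the claim follows as $n\to\infty$ and $\varepsilon\to0$. $\square$

We now eliminate the flux. Define

$$\mathcal X(w)=\{\chi\in L^\infty(\Omega)\mid0\le\chi\le1,\ \chi\nabla w=\nabla v\text{ for some }v\in H^1_0(\Omega)\},$$

$$\eta_j(w)=\max_{\chi\in\mathcal X(w)}\Big(-\int_\Omega\chi\,L_j(\nabla w)\,dx\Big).$$

**Theorem 4.3.** *If $j$ is compatible with $w\in K$, then*

$$\operatorname{dist}(w,\mathcal R)^2\le4c_\Omega^2e_0^{-1}\,\eta_j(w).$$

*Proof.* Let $V$ be the space of divergence free fields in $L^2(\Omega)^d$. By Lemmas 4.1 and 4.2, the estimate holds with $\eta_j(w)$ replaced by

$$\inf_{z\in V}\ \max_{0\le\chi\le1}\int_\Omega\chi\big((j+z)\cdot\nabla w-\Phi(\nabla w)\big)\,dx.$$

The integral is affine in each variable and weak* continuous in $\chi$, and $\chi$ ranges over a weak* compact convex set. The minimax theorem [11] allows us to interchange the two operations. The infimum over $z$ is $-\infty$ unless $\chi\nabla w\in V^\perp=\nabla H^1_0(\Omega)$. In that case it equals $-\int\chi L_j(\nabla w)$. $\square$

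## 5. SUFFICIENT CONDITIONS

To compare $\eta_j$ with (2.3) and (2.4), we attach a $\sigma$-algebra $\mathcal F(w)$ to $w\in K$. For $d\ge3$ it consists of the sets $w^{-1}(E)$, where $E\subset(0,\infty)$ is a Borel set.

For $d=2$ let $w$ be continuous. Fix $t_0>0$, put $T=\{i2^{-k}t_0\mid i,k\in\mathbb N_0\}$, and let $\Omega_w=\{w\notin T\}$. For $x\in\Omega_w$, let $G_k(x)$ be the component containing $x$ of the appropriate set $\{i2^{-k}t_0<w<(i+1)2^{-k}t_0\}$. Then $\mathcal F(w)$ is the $\sigma$-algebra on $\Omega_w$ generated by the countably many sets $G_k(x)\cap\Omega_w$.

For each $k$ we have $\overline{G_l(x)}\subset G_k(x)$ when $l$ is large. A decreasing intersection of continua is connected. Hence $G_k(x)$ decreases to the component $\gamma(x)$ of $\{w=w(x)\}$ that contains $x$. Every set in $\mathcal F(w)$ is a union of such components, and both $w$ and $x\mapsto\operatorname{diam}\gamma(x)$ are $\mathcal F(w)$-measurable.

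In either case we put

$$\eta_j^*(w)=\sup_{F\in\mathcal F(w)}\Big(-\int_{F\cap\{\nabla w\ne0\}}L_j(\nabla w)\,dx\Big).$$

### 5.1. Level curves in the plane

The next lemma follows the treatment of Lipschitz functions in [1, 5]. We use four known facts:

- The coarea formula holds for continuous scalar functions in $W^{1,1}$ [16].
- Up to an $\mathcal H^1$-null set, the essential boundary of a bounded planar set of finite perimeter is a countable union of rectifiable Jordan curves [3].
- A continuum of finite $\mathcal H^1$-measure is arcwise connected [10].
- A family of disjoint triods, i.e. homeomorphic copies of the letter Y, in the plane is countable [17].

**Lemma 5.1.** *Let $d=2$ and $w\in K\cap C(\bar\Omega)$. For a.e. $x$ with $\nabla w(x)\ne0$, the set $\gamma(x)$ is a Jordan curve. Every $\chi\in\mathcal X(w)$ agrees a.e. on $\{\nabla w\ne0\}$ with an $\mathcal F(w)$-measurable function. Consequently $\eta_j(w)\le\eta_j^*(w)$.*

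*Proof.* The essential boundary of $\{w>t\}$ is contained in $\{w=t\}$. By the coarea formulas in $BV$ and in $W^{1,1}$, the lengths of both sets integrate to $|\nabla w|_{L^1}$. Thus for a.e. $t>0$ the level set has finite length and is covered, up to a null set, by countably many rectifiable Jordan curves contained in it.

If such a curve is not a whole component, then the level set contains a triod. This happens for at most countably many $t$, which proves the first assertion.

Let $\chi\nabla w=\nabla v$, and let $G$ be one of the sets $G_k(x)$. Let $\psi$ be smooth with compact support in the interval of levels defining $G$, and let $\zeta\in C_c^1(\mathbb R^2)$. With $\perp$ denoting rotation by a right angle,

$$0=\int\nabla^\perp v\cdot\nabla\big(1_G\psi(w)\zeta\big)\,dx=\int_G\psi(w)\,\chi\,\nabla^\perp w\cdot\nabla\zeta\,dx.$$

Put $\nu=\nabla w/|\nabla w|$. By the coarea formula and separability, for a.e. $t$,

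$$\int_{G\cap\{w=t\}}\chi\,\nu^\perp\cdot\nabla\zeta\,d\mathcal H^1=0\quad\text{for all }G\text{ and }\zeta.$$

Let $G$ decrease to one of the Jordan curves $\gamma$ at the level $t$. We find that the measure $\chi\nu\,\mathcal H^1|_\gamma$ is curl free. It is therefore the gradient of a function which is constant on each of the two components of $\mathbb R^2\setminus\gamma$. So it is a multiple of $\nabla1_{\operatorname{int}\gamma}$. The same holds for $\chi\equiv1$. Hence $\chi$ is constant $\mathcal H^1$-a.e. on $\gamma$.

Let $\chi_k(x)$ be the $\mathcal H^1$-mean of $\chi$ over $G_k(x)\cap\{w=w(x)\}$. Up to a null set of levels, this is a Borel function of $w$ on each set $G_k(x)$, so we may take it to be $\mathcal F(w)$-measurable. For a.e. $t$ it converges to $\chi$ at $\mathcal H^1$-a.e. point of $\{w=t\}$. The coarea formula gives the second assertion.

The last assertion follows from $L_j(0)\ge0$ and $\chi=\int_0^11_{\{\chi>a\}}\,da$. $\square$

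### 5.2. Connecting level sets in higher dimensions

For $d\ge3$ curves have zero capacity, and this allows us to join the components of a level set at no cost.

**Lemma 5.2.** *Let $d\ge3$ and $w\in K$. There are $w_n\in K$ with $w_n\to w$ in $H^1_0(\Omega)$ and $\limsup_n\eta_{j_0}(w_n)\le\eta_{j_0}^*(w)$.*

*Proof.* Let $\delta>0$. We first construct a nonnegative $\tilde w\in C_c^\infty(\Omega)$ with $|\tilde w-w|_{H^1}\le\delta$, and a set $\Omega'$ with $|\Omega\setminus\Omega'|\le\delta$, having the following property. Any $x,x'\in\Omega'$ are joined by a polygonal path along which

$$\operatorname{Var}\tilde w\le|\tilde w(x)-\tilde w(x')|+\delta.\tag{5.1}$$

By density we may assume for this step that $0\le w\in C_c^\infty(\Omega)$. Let $\ell$ be its Lipschitz constant. Cover $\Omega$, up to measure $\delta/2$, by finitely many disjoint balls $B_i\subset\Omega$ of radii at most $r$. Number their centres $x_i$ so that $w(x_i)$ is nondecreasing. By cut-offs on very small balls we make $w$ equal to $w(x_i)$ near each $x_i$. This changes $w$ arbitrarily little in $H^1$ and keeps the Lipschitz constant below $C\ell$, with an absolute constant $C$.

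Choose a simple polygonal arc $\Gamma\subset\Omega$ through $x_1,x_2,\dots$ in this order. Choose a smooth $z\ge0$ which is nondecreasing along $\Gamma$ and equals $w$ near every $x_i$. Since $\Gamma$ has zero capacity, there are $\zeta_k\in C_c^\infty(\Omega;[0,1])$ which equal $1$ on $\Gamma$, tend to zero in $H^1$, and have supports shrinking to $\Gamma$. Put $\tilde w=w+\zeta_k(z-w)$.

The compact set $\Gamma'=\Gamma\cap\operatorname{supp}(z-w)$ contains no $x_i$. The rays from $x_i$ that meet $\Gamma'$ lie in finitely many two-dimensional planes. Thus, for a.e. $x\in B_i$, we have $\tilde w=w$ on the segment $[x_i,x]$ once $k$ is large. Fix a large $k$, and let $\Omega'$ be the set of points with this property.

For $x\in B_i\cap\Omega'$ and $x'\in B_l\cap\Omega'$, go from $x$ to $x_i$, along $\Gamma$ to $x_l$, and then to $x'$. The variation of $\tilde w$ on this path is at most $|\tilde w(x)-\tilde w(x')|+4C\ell r$. For small $r$ this gives (5.1).

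Now let $w_n$ and $\Omega_n$ correspond to $\delta=2^{-n}$. Let $\chi_n$ attain $\eta_{j_0}(w_n)$, with $\chi_n\nabla w_n=\nabla v_n$. The function $v_n$ is Lipschitz. Its increment along a segment is at most the variation of $w_n$ there: this holds for almost all translates of the segment, and by continuity for all. Hence

$$|v_n(x)-v_n(x')|\le|w_n(x)-w_n(x')|+2^{-n}\quad\text{for }x,x'\in\Omega_n.$$

Along a subsequence realizing the upper limit, $\chi_n\overset*\rightharpoonup\chi$, while $v_n\to v$ and $w_n\to w$ a.e., and $\nabla v=\chi\nabla w$. Almost every point lies in all but finitely many $\Omega_n$. So $|v(x)-v(x')|\le|w(x)-w(x')|$ on a set of full measure, and $v=\Psi(w)$ for a Lipschitz function $\Psi$.

It follows that $\chi=\Psi'(w)$ a.e. on $\{\nabla w\ne0\}$. Since $L_{j_0}(\nabla w_n)\to L_{j_0}(\nabla w)$ in $L^1(\Omega)$ and $L_{j_0}(0)\ge0$, we obtain

$$\lim_n\eta_{j_0}(w_n)=-\int_\Omega\chi L_{j_0}(\nabla w)\,dx\le\eta_{j_0}^*(w).\qquad\square$$

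In the rest of this section, either $d=2$, $w\in K\cap C(\bar\Omega)$ and $j$ is compatible with $w$, or $d\ge3$, $w\in K$ and $j=j_0$. In both cases Theorem 4.3 and the last two lemmas give

$$\operatorname{dist}(w,\mathcal R)^2\le4c_\Omega^2e_0^{-1}\,\eta_j^*(w).\tag{5.2}$$

### 5.3. The singular set

Conditions (2.3) and (2.4) count the set $\{\nabla w=0\}$ with the weight $\Phi(0)$, whereas $\eta_j^*$ ignores it. This matters because $\Phi(0)>0$ in the Reynolds case, and the image under $w$ of Lebesgue measure on the singular set can have an absolutely continuous part [1, 2]. We transfer that part to the regular set.

**Lemma 5.3.** *Suppose that $\int_FL_j(\nabla w)\,dx\ge0$ for all $F\in\mathcal F(w)$. Then $w\in\mathcal R$.*

*Proof.* Let $N_0\subset\mathbb R$ be a Borel null set carrying the singular part of the image of Lebesgue measure on $\Omega$ under $w$. Put

$$P=\{x\in\Omega_w\mid w(x)\notin N_0,\ \operatorname{diam}\gamma(x)>0\}\quad(d=2),\qquad P=\{w>0,\ w\notin N_0\}\quad(d\ge3).$$

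Then $P\in\mathcal F(w)$, and $\nabla w=0$ a.e. outside $P$. Moreover,

$$|P\cap w^{-1}(N)|=0\quad\text{for every null set }N.\tag{5.3}$$

Let $S=P\cap\{\nabla w=0\}$ and fix $0<\varepsilon<1/4$. For small $\delta>0$ we construct $\tilde w\in K$ which equals $w$ outside a finite union $O$ of disjoint balls, to which (5.2) applies with the same $j$, and which has two properties:

(a) $|S\setminus O|+\int_O(|\nabla w|^2+|\nabla\tilde w|^2)\,dx=o(1)$.

(b) For every $\tilde F\in\mathcal F(\tilde w)$ there is $F\in\mathcal F(w)$ with $F\setminus O=\tilde F\setminus O$ and
$$|\tilde F\cap O\cap\{\nabla\tilde w\ne0\}|\ge|F\cap P\cap O|-C\varepsilon-o(1).$$

Here $o(1)$ refers to $\delta\to0$ with $\varepsilon$ fixed, and is uniform in $\tilde F$.

These properties imply the lemma. Indeed, by (a) both $L_j(\nabla w)$ and $L_j(\nabla\tilde w)$ differ from $\Phi(0)$ by $o(1)$ in $L^1(O)$. Outside $O$, the sets $\tilde F\cap\{\nabla\tilde w\ne0\}$ and $F\cap P$ differ only by a part of $S\setminus O$ and a null set. Hence (b) gives

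$$\int_{\tilde F\cap\{\nabla\tilde w\ne0\}}L_j(\nabla\tilde w)\,dx\ge\int_{F\cap P}L_j(\nabla w)\,dx-C\varepsilon-o(1)\ge-C\varepsilon-o(1).$$

By (a), $\tilde w\to w$ in $H^1_0(\Omega)$. Thus (5.2) yields $\operatorname{dist}(w,\mathcal R)^2\le C\varepsilon$, and $\varepsilon$ was arbitrary.

*Construction for $d\ge3$.* Sobolev functions are $L^2$-differentiable almost everywhere. By Vitali's theorem we can therefore cover $S$, up to measure $\delta$, by finitely many disjoint balls $B=B(x_0,r)\subset\Omega$ such that $c:=w(x_0)>\delta r$ and

$$\int_B\big(|\nabla w|^2+r^{-2}|w-c|^2\big)\,dx\le\delta^4|B|.$$

Put $I=(c-\delta r,c+\delta r)$. Then $|B\cap\{w\notin I\}|\le\delta^2|B|$. By (5.3), the image under $w$ of Lebesgue measure on $P\cap B$ has a density $m$. On $I$ set $k=k_0+(1-\varepsilon)m$, where the constant $k_0\ge\varepsilon|B|/|I|$ is chosen so that $\int_Ik=|B|$. Define $z$ on $B$ by

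$$\int_{c-\delta r}^{z(x)}k\,dt=|B|\,\big(|x-x_0|/r\big)^d.$$

The function $z$ has distribution $k\,dt$, and $0<|\nabla z|\le2d\delta/\varepsilon$ a.e.

Let $\zeta\in C_c^\infty(B;[0,1])$ equal $1$ on $B(x_0,(1-\varepsilon)r)$, with $|\nabla\zeta|\le2/(\varepsilon r)$. Put $\tilde w=w+\zeta(z-w)$ on $B$. Then $\int_B|\nabla\tilde w|^2\le C\varepsilon^{-2}\delta^2|B|$. For every Borel set $E$,

$$|B\cap\{\tilde w\in E,\ \nabla\tilde w\ne0\}|\ge|B\cap P\cap\{w\in E\}|-\big((d+1)\varepsilon+\delta^2\big)|B|.$$

Summation over the balls proves (a) and (b).

*Construction for $d=2$.* Here the bands have to be preserved as well. Almost every point of $S$ is a Lebesgue point of $|\nabla w|^2$. By Fubini's and Vitali's theorems we can cover $S$, up to measure $\delta$, by finitely many discs $B$ of radii $r\le\delta$, with disjoint closures in $\{w>0\}$, such that the restriction $\omega$ of $w$ to $\partial B$ is an $H^1$ function of the angle and

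$$\int_B|\nabla w|^2dx+\int_0^{2\pi}|\omega'|^2d\vartheta\le\delta|B|.\tag{5.4}$$

Consider one disc, and take its centre as the origin. Put $P_\delta=\{x\in P\mid\operatorname{diam}\gamma(x)>2\delta\}$. For $F\in\mathcal F(w)$ write $F^\circ=\{\vartheta\mid re^{i\vartheta}\in F\}$.

If $\int_{F^\circ}|\omega'|=0$, then $w(F\cap\partial B)$ is a null set. For $x\in F\cap P_\delta\cap B$, the connected set $\gamma(x)\subset F$ meets $\partial B$, so $w(x)$ belongs to that null set. By (5.3), $|F\cap P_\delta\cap B|=0$. The Radon–Nikodym theorem on $\mathcal F(w)$ now provides $0\le m\in L^1(0,2\pi)$, vanishing where $\omega'=0$, such that

$$\int_{F^\circ}m\,d\vartheta=|F\cap P_\delta\cap B|\quad\text{for all }F\in\mathcal F(w).\tag{5.5}$$

Set $k=k_0+2\pi(1-\varepsilon)m/|B|$, where the constant $k_0\ge\varepsilon$ is chosen so that $\int_0^{2\pi}k=2\pi$. Let $\Theta$ be the inverse of $\vartheta\mapsto\int_0^\vartheta k$. It is Lipschitz, with $0<\Theta'\le1/\varepsilon$ a.e. Let $\beta$ equal $1$ at $\varepsilon r$ and at $r$, vanish on $[2\varepsilon r,(1-\varepsilon)r]$, and be affine in between. Define

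$$\Theta_\rho(\vartheta)=\beta(\rho)^2\vartheta+(1-\beta(\rho)^2)\Theta(\vartheta),\qquad
\Xi(\rho e^{i\vartheta})=\begin{cases}\varepsilon^{-1}\rho e^{i\vartheta},&\rho\le\varepsilon r,\\ re^{i\Theta_\rho(\vartheta)},&\varepsilon r\le\rho\le r.\end{cases}$$

Do this in every disc, let $\Xi$ be the identity elsewhere, and put $\tilde w=w\circ\Xi$. The function $\tilde w$ is continuous and has the same zero set as $w$.

On the inner disc the Dirichlet integral of $\tilde w$ equals that of $w$ on $B$. On the annulus we have $\beta^2\le\partial_\vartheta\Theta_\rho\le1/\varepsilon$ and $|\partial_\rho\Theta_\rho|\le4\pi\beta/(\varepsilon r)$. A change of variables gives

$$\int_0^{2\pi}|\partial_\vartheta\tilde w|^2d\vartheta\le\frac1\varepsilon\int_0^{2\pi}|\omega'|^2d\vartheta,\qquad\int_0^{2\pi}|\partial_\rho\tilde w|^2d\vartheta\le\frac{16\pi^2}{\varepsilon^2r^2}\int_0^{2\pi}|\omega'|^2d\vartheta.$$

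Thus $\tilde w\in K$, the field $j$ is compatible with $\tilde w$, and (a) follows from (5.4).

The map $\Xi$ is continuous, proper and onto, and its fibres are points or arcs. Preimages of connected sets are therefore connected. With the same $t_0$, it follows that $\mathcal F(\tilde w)=\Xi^{-1}\mathcal F(w)$. Let $\tilde F=\Xi^{-1}(F)$. Counting only the annulus where $\beta=0$ and using (5.5), we obtain

$$|\tilde F\cap B\cap\{\nabla\tilde w\ne0\}|\ge\frac{r^2}2\big((1-\varepsilon)^2-4\varepsilon^2\big)\int_{F^\circ\cap\{\omega'\ne0\}}k\,d\vartheta\ge(1-4\varepsilon)|F\cap P_\delta\cap B|.$$

Since $|P\setminus P_\delta|\to0$, this proves (b). $\square$

*Proof of sufficiency in Theorems 2.1 and 2.2.* Let $d\ge3$. By (2.4), the finite signed measure $E\mapsto\int_{y^{-1}(E)}L_{j_0}(\nabla y)$ on $(0,\infty)$ is nonnegative on open intervals, hence on all Borel sets. Lemma 5.3 gives $y\in\mathcal R$.

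Let $d=2$. Put $w=(y-\tau)^+$ and take $j$ from (2.3). Only countably many level sets have positive measure, so we can choose $t_0$ such that $|\{w=t\}|=0$ for all $t\in T\setminus\{0\}$. The sets $G_k(x)$ are bands of $y$ in $\{y>\tau\}$. Hence the mean of $L_j(\nabla w)$ over each of them is nonnegative.

By martingale convergence, the conditional expectation of $L_j(\nabla w)$ with respect to $\mathcal F(w)$ is nonnegative. Lemma 5.3 gives $w\in\mathcal R$, and we let $\tau\to0$. $\square$

## 6. APPLICATIONS

### 6.1. Vanishing regularization

In the limit $\alpha\to0$, the bilevel problem (P) becomes a projection onto the set described in Section 2.

**Corollary 6.1.** *Let $d\in\{2,3\}$ and let $u_\alpha$ solve (P). As $\alpha\to0$, the optimal value tends to $\frac12\operatorname{dist}(y_d,\mathcal R)^2$. The states $y(u_\alpha)$ are relatively compact in $L^2(\Omega)$, and in $C(\bar\Omega)$ if $d=2$. Each accumulation point is a point of $\mathcal R$ nearest to $y_d$. In particular, the residual tends to zero if and only if $y_d$ satisfies the conditions of Theorem 2.1 or 2.2, respectively.*

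*Proof.* The optimal value is at least $\frac12|y(u_\alpha)-y_d|_{L^2}^2\ge\frac12\operatorname{dist}(y_d,\mathcal R)^2$. Its upper limit is at most $\frac12|y(u)-y_d|^2_{L^2}$ for every smooth $u\in U$, and these states are dense in $\mathcal R$. Compactness follows from Section 3. $\square$

### 6.2. Diffusion coefficients

Let $b=0$ and $e(h)=h$, so that $\Phi(\xi)=-\underline u|\xi|^2$. Then (2.4) is the integrated form of

$$\underline u\int_{\{y=t\}}|\nabla y|\,d\mathcal H^{d-1}\le\int_{\{y>t\}}g\,dx,$$

the inequality on which Talenti's comparison theorem [23] rests. For $d\ge3$, Theorem 2.2 says that this inequality is the only restriction on limits of states within $K$.

The plane behaves differently. Take $g=1$. For $d=2$, the states are supersolutions and converge uniformly, so every element of $\mathcal R$ obeys the minimum principle. For $d\ge3$, take a smooth radial function which is supported in a spherical shell in $\Omega$ and is maximal on a thinner shell. If it is nonnegative, its small positive multiples satisfy (2.4), although they vanish inside the shell.

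The theorems also show exactly which lower bounds on the coefficient can be refuted by sufficiently accurate $L^2$ measurements.

**Corollary 6.2.** *Let $b=0$ and $e(h)=h$. Let $y_d$ be the state of a coefficient $u^\dagger\in L^\infty(\Omega)$ with positive essential infimum, possibly smaller than $\underline u$. If $d=2$, assume that the zero set of $y_d$ in $\bar\Omega$ is connected. Then $y_d\in\mathcal R$ if and only if*

$$\int_G(u^\dagger-\underline u)|\nabla y_d|^2\,dx\ge0$$

*for every band $G$ of $y_d$ if $d=2$, and for every slab $G$ if $d\ge3$.*

*Proof.* As in Section 3, $1_G\psi(y_d)\nabla y_d=\nabla v$ with $v\in H_0^1(\Omega)$. Under the present assumptions $|v|\le Cy_d$. Applying (2.1) and letting $\psi\uparrow1_{(s,t)}$ gives $-\int_Gj_0\cdot\nabla y_d=\int_Gu^\dagger|\nabla y_d|^2$. Insert this into (2.3) or (2.4). $\square$

### 6.3. The Reynolds inequality

Let $d=2$, $e(h)=h^3$, $b=(0,1)$, $g=0$ and $\underline u=1$. In (2.2) choose $h=1$ for $|\sigma|\ge4/3$ and $h=4$ otherwise. This gives $\varphi^*(\sigma)\ge\max\{1/36,|\sigma|/48\}$. Hence $\Phi(0)\ge1/36$, and $\Phi(\xi)\ge0$ for $|\xi|\le1/48$. By Theorem 2.1, *every $y\in K$ with $|\nabla y|\le1/48$ is a uniform limit of Reynolds pressures of smooth gaps $u\ge1$.*

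Our results also apply to Rayleigh's problem [21] of maximizing the load $\int_\Omega y(u)\,dx$ for a given minimal gap. Its value is $\max_{y\in\mathcal R}\int_\Omega y\,dx$. Let $W(l)$ denote this value for the pad $\Omega=(0,l)\times(0,1)$ of width $l$. Note that $\varphi(0,r)=\frac2{3\sqrt3}\sqrt r$ for $0\le r\le\frac13$, and $\varphi(0,r)=r-r^2$ otherwise.

**Theorem 6.3.** *We have $W(l)\le lC_\infty$ for all $l>0$, and $W(l)/l\to C_\infty$ as $l\to\infty$, where*

$$C_\infty=\inf_\psi\ \sup_p\int_0^1\big(p+\psi(p)\,\varphi(0,p')\big)\,dx.$$

*Here $\psi$ ranges over the nonnegative bounded Borel functions, and $p$ over the nonnegative functions in $H^1_0(0,1)$.*

*Proof.* For a state $y=y(u)$, (2.1) gives

$$0=\int_\Omega\psi(y)\,q(u)\cdot\nabla y\,dx\le\int_\Omega\psi(y)\,\varphi(0,\partial_2y)\,dx.$$

We add the last integral to the load and integrate first in $x_2$. This proves $W(l)\le lC_\infty$. The converse has three steps.

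*Rearrangement.* Define $S_p\in L^1(0,\infty)$ by $\int\psi S_p\,dt=\int_{\{p'\ne0\}}\psi(p)\Phi(0,p')\,dx$. By concavity, $\Phi(0,r)=\Phi(0)+ar-\Gamma(r)$ with $a\in\mathbb R$ and a convex $\Gamma\ge0$ vanishing at $0$. Let $V^\pm(t)$ be the sum of $1/|p'|$ over the points with $p=t$ and $\pm p'>0$. Both sums are positive and finite for a.e. $t\in(0,\max p)$. Since $\int\psi(p)p'=0$,

$$S_p(t)=\Phi(0)\big(V^+(t)+V^-(t)\big)-\sum_{p(x)=t}\frac{\Gamma(p'(x))}{|p'(x)|}.$$

Let $p^\#$ be the inverse of $t\mapsto\int_0^tV^+$ on the left, the inverse of $t\mapsto1-\int_0^tV^-$ on the right, and equal to $\max p$ in between. This function is unimodal, and it lies in $H^1_0(0,1)$ because $\int(1/V^++1/V^-)\,dt\le\int|p'|^2dx$. Clearly $\int p^\#\ge\int p$. Since $\Gamma(r)/|r|$ is nondecreasing in $|r|$ on each half-line, also $S_{p^\#}\ge S_p$.

*Separation.* Let $c<C_\infty$ and $\varepsilon>0$. There are finitely many unimodal $p_i$ and weights $\theta_i>0$ with sum $1$ such that

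$$\sum_i\theta_i\int_0^1p_i\,dx\ge c-\varepsilon,\qquad\Big|\Big(\sum_i\theta_iS_{p_i}\Big)^-\Big|_{L^1}\le\varepsilon.\tag{6.1}$$

Otherwise $(c,0)$ has positive distance in $\mathbb R\times L^1$ from the set $\operatorname{conv}\{(\int p,S_p)\mid p\text{ unimodal}\}-\mathbb R_+\times L^1_+$. Separation then gives $\beta\ge0$ and $0\le\psi\in L^\infty$ with $\sup_p(\beta\int p+\int\psi S_p)<\beta c$. The choice $p=0$ shows that $\beta>0$. By the first step the supremum may be taken over all $p$. Since $\varphi\le\Phi$ and $\varphi(0)=0$, we obtain the contradiction $C_\infty<c$.

*Assembly.* Order the profiles so that $m_i=\max p_i$ is nonincreasing. Choose a unimodal $\hat p\in H_0^1(0,1)$ above all of them, for instance $\hat p(x)=\min\{\int_0^x\sum|p_i'|,\int_x^1\sum|p_i'|\}$. For large $l$, divide $(0,l)$ into consecutive intervals $I_i$ of lengths $\theta_il$. Let $z_i$ be the point between $I_i$ and $I_{i+1}$, and put $\kappa(x_1)=\sum_im_i(1-|x_1-z_i|)^+$. For $x_1\in I_i$ define

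$$w(x)=\min\Big\{\max\big\{p_i(x_2),\,\min\{\hat p(x_2),\kappa(x_1)\}\big\},\ m_1x_1,\ m_1(l-x_1)\Big\}.$$

Then $w\in K\cap C(\bar\Omega)$. Each section $w(x_1,\cdot)$ is unimodal, and so is $x_1\mapsto\max w(x_1,\cdot)$. Therefore, for $0\le s<t$, the open sets $\{w>s\}$ and $\{w<t\}$ are connected. They cover $\mathbb R^2$, so their intersection is connected by the Mayer–Vietoris sequence. Thus $\mathcal F(w)$ consists of sets of the form $w^{-1}(E)$.

On $I_i\times(0,1)$ we have $w=p_i(x_2)$, except on strips whose area and Dirichlet integral are bounded independently of $l$. So (6.1) gives $\int w\ge(c-\varepsilon)l-C$ and $\eta^*_{j_0}(w)\le\varepsilon l+C$. Since $c_\Omega\le1$, estimate (5.2) and the Cauchy–Schwarz inequality yield

$$W(l)\ge(c-\varepsilon)l-C-2\sqrt{l(\varepsilon l+C)}.$$

Divide by $l$, and let first $l\to\infty$, then $\varepsilon\to0$ and $c\uparrow C_\infty$. $\square$

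Every choice of $\psi$ gives a bound valid for all gaps and all widths. For example, take $\psi\equiv\frac34$ and $\sigma(x)=\frac13+\frac43x$, and use $\varphi(0,p')\le\sigma p'+\varphi^*(0,\sigma)$. We have $\varphi^*(0,\sigma)=1/(27\sigma)$ on $[\frac13,\frac43]$ and $\varphi^*(0,\sigma)=(\sigma-1)^2/4$ for $\sigma\ge\frac43$. An integration by parts gives

$$C_\infty\le\frac9{16}\int_{1/3}^{5/3}\varphi^*(0,\sigma)\,d\sigma=\frac{\log4}{48}+\frac7{576}<0.0411.$$

The optimal load in the one-dimensional model is $(4\sqrt3-6)/27\approx0.0344$; see [19, 21]. Within the model (1.1), no texture of a rectangular pad can therefore exceed this load per unit width by as much as twenty percent.
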